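# Worst-Case Hölder Stability of Orbit-Separating Lifting Embeddings on Sparse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifting embedding extends a bi-Lipschitz invariant of a compact group $G$ from $\mathbb F^m$ to $\mathbb F^{m\times n}$ by evaluating it on finitely many linear combinations of the columns. Chen proved that, for finite $G$, such an embedding is bi-Lipschitz on an invariant finite union of subspaces as soon as it separates orbits there. We study how much of this survives for infinite groups.

If each subspace is a sum of at most $s$ copies of $\mathbb F^m$, in the sense of Definition 1, then orbit separation gives a Hölder inverse on bounded sets, with exponent at least $C_G^{-s}$. Exponential decay is unavoidable. For $s\ge3$ and every infinite $G$ that admits an orbit-separating lifting on $\mathbb F^{m\times s}$, we construct an example with exponent at most $2^{2-s}$.

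For $O(m)$ and $U(m)$ acting on matrices with at most $s$ nonzero columns, where $2\le s\le m$ and $n\ge 2s-1$, the worst-case exponent is exactly $4^{1-s}$. For complex phase retrieval with $s\ge2$ and $n\ge2s-1$, we construct fewer than $33s$ measurements that determine all $(2s-2)$-sparse signals, yet have exponent at most $2^{1-s}$ on $s$-sparse signals. In contrast, uniqueness for $(2s-1)$-sparse signals forces Lipschitz stability on $s$-sparse signals.

**Keywords:** group invariance; orbit separation; Hölder stability; sparse phase retrieval; facial reduction

## 1. Introduction

Many measurement processes see a signal only up to a symmetry. Magnitude measurements lose a global phase, norms of linear combinations of columns lose an orthogonal or unitary matrix, and sorted projections lose the labels of a point cloud. In each case one first asks whether the measurements separate orbits, and then whether nearby measurements can come only from nearby orbits.

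For several important constructions, a positive answer to the first question settles the second. Injective phase retrieval on $\mathbb R^n$ or $\mathbb C^n$ is always bi-Lipschitz [2–4], and so are injective sorting-based embeddings for finite groups [5,6]. Chen [1] placed these examples in a common *lifting framework*. One starts with a bi-Lipschitz $G$-invariant map $f$ on a reduced space $\mathbb F^m$ and forms

$$F(X)=\big(f(X\alpha^{(1)}),\dots,f(X\alpha^{(N)})\big),\qquad X\in\mathbb F^{m\times n}.\tag{1}$$

Theorem 3 of [1] states that, for finite $G$, injectivity of $F$ on a $G$-invariant finite union of subspaces implies the bi-Lipschitz property on that union. In particular, uniqueness and stability are equivalent in real sparse phase retrieval. Extending the guarantees to infinite compact groups, notably $O(m)$ and $U(m)$, is posed as an open direction in [1, Section 6].

Some information on infinite groups is available. Balan and Dock [7] showed that for $U(m)$ with $2\le m\le n$, the norms $\|X\alpha^{(j)}\|$ are not lower Lipschitz on the whole space. Amir, Bendory, Dym and Edidin [8] studied the related problem of recovering real signals from Gram matrices. They proved stability on a union of subspaces when uniqueness holds on the union of the pairwise sums, and they exhibited a line segment on which uniqueness comes with a quadratic loss. Anderson [9] obtained bi-Lipschitz lifts for all compact orthogonal groups by changing the construction: the lift in [9] uses at least $2m$ linear combinations at a time and takes values in an $L^2$ space. Hölder stability of phase retrieval has also been studied in infinite dimensions [4,10].

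These works do not determine how weak the stability of an injective map (1) can be on a sparse model. We show that the loss can be far greater than quadratic.

### 1.1. Our Contributions

Hölder exponents below refer to the inverse of $F$ on bounded sets (Definition 2).

1. **Infinite compact groups.** On the unions of subspaces that we call $s$-models, injectivity implies a Hölder exponent of at least $C_G^{-s}$. If $s\ge3$, $G$ is infinite, and some lifting is injective on $\mathbb F^{m\times s}$, then some injective lifting on an $s$-model has exponent at most $2^{2-s}$ (Theorem 1).

2. **The exact exponent for $O(m)$ and $U(m)$.** For $2\le s\le m$ and $n\ge2s-1$, the worst exponent of an injective lifting on matrices with at most $s$ nonzero columns is exactly $4^{1-s}$ (Theorem 2).

3. **Complex sparse phase retrieval.** For all $2\le s<n$, there are fewer than $33s$ measurements that are injective on $s$-sparse vectors with an exponent exponentially small in $s$. They remain injective up to sparsity $\min\{n,2s-1\}-1$, and this range is optimal (Theorem 3). We also characterize the finite unions of subspaces of $\mathbb C^n$ on which uniqueness always implies stability (Theorem 4).

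Our examples use repeated squaring, the classical source of large exponents in Łojasiewicz inequalities and semidefinite error bounds [11,12]. The work here is to realize it with measurements of the special form (1), while keeping injectivity for every pair of supports. The positive part of Theorem 1 applies an effective Łojasiewicz inequality [13]. The positive part of Theorem 2 adapts Sturm's argument [12], which is based on the facial reduction of Borwein and Wolkowicz [14].

### 1.2. Notations

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $C_{\mathbb F}=\dim_{\mathbb R}\mathbb F$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_k$ for the standard basis vectors, and $\Pi_L$ for the orthogonal projection onto a subspace $L$. Over $\mathbb R$, "Hermitian" means symmetric.

The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the group, the embedding and the model, but not on the signals. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$.

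### 1.3. Outline

Section 2 fixes the setting and presents a small example. Section 3 states the results. Theorem 1 is proved in Section 4, Theorem 2 in Section 5, and Theorems 3 and 4 in Section 6. Section 7 lists the questions that remain.

## 2. The Lifting Framework on Sparse Models

### 2.1. A Motivating Example

Let $G=O(2)$ and $f=\|\cdot\|$, and use the parameters $\alpha=(1,\sigma,\sigma^2)^\top$ for five distinct real values of $\sigma$. A matrix $X\in\mathbb R^{2\times3}$ is then a quadratic curve $\sigma\mapsto X\alpha$, and we sample its distance from the origin. These samples separate the orbits of matrices with at most two nonzero columns, as a special case of Section 5.2.

Now consider the matrices given by

$$X_t\alpha=(\tfrac12,\ t\sigma)^\top,\qquad Y_t\alpha=(\tfrac12+t^2\sigma^2,\ 0)^\top.$$

Their orbits are at distance at least $t$, while $\|Y_t\alpha\|^2-\|X_t\alpha\|^2=t^4\sigma^4$. The inverse therefore has Hölder exponent at most $1/4$. As in all our examples, the two signals have different supports and approach a common sparser signal.

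### 2.2. The General Setting

Throughout, $G$ is a closed subgroup of $O(m)$ if $\mathbb F=\mathbb R$, and of $U(m)$ if $\mathbb F=\mathbb C$. It acts on vectors and matrices by left multiplication, with quotient metric

$$d([X],[Y])=\min_{g\in G}\|X-gY\|.$$

As in [1], "injective" and "bi-Lipschitz" refer to the maps induced on orbit spaces.

We fix a $G$-invariant bi-Lipschitz map $f$ from $\mathbb F^m$ to a Euclidean space. A *lifting* is a map (1) with finitely many parameters $\alpha^{(j)}\in\mathbb F^n$. Every lifting satisfies

$$\|F(X)-F(Y)\|\asymp\sum_{j=1}^N d([X\alpha^{(j)}],[Y\alpha^{(j)}]),\tag{2}$$

and in particular is Lipschitz.

**Definition 1.** For a subspace $L\subseteq\mathbb F^n$, let

$$\mathcal V(L)=\{X\in\mathbb F^{m\times n}:X=X\Pi_L\}.$$

This is a $G$-invariant sum of $\dim L$ copies of $\mathbb F^m$. An *$s$-model* is a finite union $\mathcal M=\bigcup_i\mathcal V(L_i)$ with $\dim L_i\le s$ for all $i$.

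The main example is the set $\mathcal S_s$ of matrices with at most $s$ nonzero columns. When $m=1$, it is the set $\mathbb F^n_s$ of $s$-sparse vectors.

**Definition 2.** Let $0<\theta\le1$. A lifting $F$ is *$\theta$-stable* on $\mathcal M$ if

$$d([X],[Y])\lesssim\|F(X)-F(Y)\|^\theta\qquad\text{for all }X,Y\in\mathcal M\text{ with }\|X\|,\|Y\|\le1.$$

The right side of (2) is homogeneous, so the unit ball may be replaced by any ball centered at the origin. For the same reason, $1$-stability is equivalent to the bi-Lipschitz property. Stability with exponent $\theta$ implies stability with every smaller exponent.

To rule out all exponents greater than $1/e$, it suffices to find bounded families $X_t,Y_t\in\mathcal M$, $0<t<1$, with

$$d([X_t],[Y_t])\gtrsim t,\qquad\|F(X_t)-F(Y_t)\|\lesssim t^{e}.\tag{3}$$

Subspaces that meet only at the origin cause no loss.

**Lemma 1.** *Suppose that $L_1\cap L_2=\{0\}$ and that $F$ is injective on $\mathcal V(L_1)\cup\mathcal V(L_2)$. Then $d([X],[Y])\lesssim\|F(X)-F(Y)\|$ for all $X\in\mathcal V(L_1)$ and $Y\in\mathcal V(L_2)$.*

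**Proof.** On $\mathcal V(L_1)\times\mathcal V(L_2)$, the right side of (2) is continuous, positively homogeneous, and zero only at $(0,0)$. By compactness, it is at least a positive multiple of $\|X\|+\|Y\|$. $\square$

## 3. Worst-Case Stability of Injective Liftings

### 3.1. General Compact Groups

Since $G$ is compact, finitely many real invariant polynomials separate its orbits in $\mathbb F^m$. Fix an integer $b\ge2$ bounding their degrees, and put $C_G=(6b-3)^{2C_{\mathbb F}m}$.

**Theorem 1.**

1. *Every lifting that is injective on an $s$-model is $C_G^{-s}$-stable on it.*
2. *Let $G$ be infinite and $s\ge3$, and suppose that some lifting is injective on $\mathbb F^{m\times s}$. Then there are an $s$-model $\mathcal M\subseteq\mathbb F^{m\times(2s-2)}$, consisting of two subspaces, and a lifting that is injective on $\mathcal M$ but is not $\theta$-stable on it for any $\theta>2^{2-s}$.*

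**Remark 1.** Without the existence hypothesis in part 2, no lifting is injective on any $\mathcal V(L)$ with $\dim L=s$. The hypothesis holds for $O(m)$ and $U(m)$ for all $m$ and $s$, because finitely many values $\|X\alpha\|$ determine $X^*X$.

Together with Theorem 3 of [1], this gives a converse to that theorem.

**Corollary 1.** *Suppose that some lifting is injective on $\mathbb F^{m\times3}$. Then the following are equivalent.*

- *$G$ is finite.*
- *For every $n$, each lifting that is injective on a $G$-invariant finite union of subspaces of $\mathbb F^{m\times n}$ is bi-Lipschitz on that union.*

### 3.2. The Exact Exponent for Orthogonal and Unitary Groups

Let $G$ be the full group $O(m)$ or $U(m)$ and let $f=\|\cdot\|$, so that

$$F(X)=(\|X\alpha^{(1)}\|,\dots,\|X\alpha^{(N)}\|).$$

This is the matrix version of phase retrieval [1, Example 2].

**Theorem 2.** *Let $G=O(m)$ or $U(m)$, and let $2\le s\le m$.*

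1. *Every lifting that is injective on an $s$-model is $4^{1-s}$-stable on it.*
2. *For every $n\ge2s-1$, there is a lifting that is injective on $\mathcal S_s\subseteq\mathbb F^{m\times n}$ but is not $\theta$-stable on $\mathcal S_s$ for any $\theta>4^{1-s}$.*

**Remark 2.** On a single subspace $\mathcal V(L)$ with $\dim L\le m$, the proof of part 1 gives the exponent $1/2$. The exponential loss is therefore caused by not knowing the support.

### 3.3. Complex Sparse Phase Retrieval

Let $m=1$, $G=U(1)$ and $f=|\cdot|$. Liftings are now the maps

$$F(x)=(|\lambda_1(x)|,\dots,|\lambda_N(x)|),\qquad x\in\mathbb C^n,\tag{4}$$

where the $\lambda_j$ are complex linear functionals. Here one may take $b=2$, so injectivity on $\mathbb C^n_s$ implies $9^{-4s}$-stability by Theorem 1.

**Theorem 3.** *Let $2\le s<n$, and put $\nu=\min\{n,2s-1\}$ and $r=\lfloor(\nu-1)/2\rfloor$.*

1. *If the map (4) is injective on $\mathbb C^n_\nu$, then it is bi-Lipschitz on $\mathbb C^n_s$.*
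2. *There is a map (4) with $N<33s$ that is injective on $\mathbb C^n_{\nu-1}$ but is not $\theta$-stable on $\mathbb C^n_s$ for any $\theta>2^{-r}$.*

Note that $\nu-1\ge s$ and $r\ge\lfloor s/2\rfloor$, with $r=s-1$ when $n\ge2s-1$. This yields the following consequence.

**Corollary 2.** *For $2\le s<n$, let $\theta(s,n)$ be the supremum of the exponents $\theta$ such that every map (4) injective on $\mathbb C^n_s$ is $\theta$-stable there. Then*

$$9^{-4s}\le\theta(s,n)\le2^{-\lfloor s/2\rfloor}.$$

*If $n\ge2s-1$, then moreover $\theta(s,n)\le2^{1-s}$.*

The corresponding exponent equals $1$ both for real sparse signals [1] and for unrestricted complex signals [3,4]. Our last result identifies the complex models that keep the exponent $1$.

**Theorem 4.** *Let $\mathcal M=L_1\cup\dots\cup L_M$ be a union of complex subspaces of $\mathbb C^n$, none contained in another. Every map (4) that is injective on $\mathcal M$ is bi-Lipschitz on $\mathcal M$ if and only if $L_i\cap L_j=\{0\}$ for all $i\ne j$.*

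## 4. Proof of Theorem 1

### 4.1. The General Hölder Bound

We use the effective Łojasiewicz inequality of Kurdyka and Spodzieja. Their bound is local, and the form below follows by covering a compact set with finitely many neighborhoods.

**Lemma 2** ([13]). *Let $\Phi:\mathbb R^D\to\mathbb R^k$ be a polynomial map of degree at most $b$, with nonempty zero set $Z$. For each bounded set there is a constant $C$ such that, on that set,*

$$\operatorname{dist}(x,Z)^{\,b(6b-3)^{D-1}}\le C\|\Phi(x)\|.$$

**Proof of Theorem 1(1).** Let $p$ be a tuple of separating invariants on $\mathbb F^m$ of degree at most $b$. Fix two subspaces $\mathcal V(L_1)$ and $\mathcal V(L_2)$ of the model, possibly equal. Their product has real dimension $D\le2C_{\mathbb F}ms$. On this product define

$$\Phi(X,Y)=\big(p(X\alpha^{(j)})-p(Y\alpha^{(j)})\big)_{j=1}^N.$$

The zero set $Z$ contains $(0,0)$. By injectivity, the two members of any pair in $Z$ lie in the same orbit. Hence

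$$d([X],[Y])\le\sqrt2\operatorname{dist}((X,Y),Z).$$

The map $p$ is invariant and Lipschitz on balls, so (2) gives $\|\Phi(X,Y)\|\lesssim\|F(X)-F(Y)\|$ for $\|X\|,\|Y\|\le1$. Since $b(6b-3)^{D-1}\le C_G^{\,s}$, Lemma 2 proves the required inequality for this pair of subspaces. There are only finitely many pairs. $\square$

### 4.2. An Example for Infinite Groups

**Proof of Theorem 1(2).** The group $G$ is a compact Lie group of positive dimension. A nonzero element of its Lie algebra is skew-adjoint, so the one-parameter subgroup it generates acts as the full rotation group on some real plane $E\subseteq\mathbb F^m$. Consequently,

$$d([v],[v'])=\big|\|v\|-\|v'\|\big|\qquad(v,v'\in E).\tag{5}$$

Put $r=s-2$ and denote the $2r+2$ columns of a matrix by

$$(w_0,w_1;\ x_1,\dots,x_r;\ x'_1,\dots,x'_r).$$

Subscripts of $w$ are read modulo $2$, and $x_{r+1}=x'_{r+1}=0$. Let $\mathcal M$ be the union of the subspaces $\{x'=0\}$ and $\{x=0\}$.

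We use two groups of parameters. The first applies a fixed injective lifting on $\mathbb F^{m\times s}$ to the *folded matrix*

$$(w_0,\ w_1,\ x_1+x_1',\ \dots,\ x_r+x_r').$$

The second applies $f$ to the linear combinations

$$w_k+x_k-x_k'\quad\text{and}\quad w_k+x_k+x'_{k+1},\qquad1\le k\le r.\tag{6}$$

*Injectivity.* Suppose that $X,Y\in\mathcal M$ and $F(X)=F(Y)$. By the first group, we may replace $Y$ by an element of its orbit so that the folded matrices agree. If $X$ and $Y$ lie in the same subspace, then $X=Y$.

Otherwise we may write $X=(w;x;0)$ and $Y=(w;0;x)$. Vectors in the same orbit have equal norms, so (6) gives

$$\|w_k+x_k\|=\|w_k-x_k\|=\|w_k+x_{k+1}\|.$$

By the parallelogram law, $\|w_k\|^2+\|x_k\|^2=\|w_k+x_{k+1}\|^2$. Starting from $x_{r+1}=0$, we obtain successively $x_r=\dots=x_1=0$. Thus $X=Y$.

*Instability.* Let $w_0,w_1$ be an orthonormal basis of the real plane $E$. Define

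$$t_1=t,\qquad t_{k+1}=\sqrt{1+t_k^2}-1\le t_k^2,\qquad x_k=t_kw_{k+1}\quad(1\le k\le r).$$

Set $X_t=(w;x;0)$ and $Y_t=(w;0;x)$. These matrices have the same folded matrix, and all their combinations (6) lie in $E$.

For $X_t$, both combinations with index $k$ have norm $\sqrt{1+t_k^2}$. The same holds for $Y_t$, except that the second combination with $k=r$ has norm $1$. By (2) and (5),

$$\|F(X_t)-F(Y_t)\|\lesssim t_{r+1}\le t^{2^r}.$$

The third column of $X_t$ has norm $t$ and that of $Y_t$ is zero, so $d([X_t],[Y_t])\ge t$. This is (3) with $e=2^{s-2}$. $\square$

## 5. Proof of Theorem 2

For a Hermitian matrix $H$, write $\mathcal A(H)=(\alpha^{(j)*}H\alpha^{(j)})_{j=1}^N$. The entries of $\mathcal A(X^*X)$ are the squares of those of $F(X)$. Moreover, $[X]=[Y]$ if and only if $X^*X=Y^*Y$.

### 5.1. Stability with Exponent $4^{1-s}$

Suppose that $F$ is injective on an $s$-model. Fix two of its subspaces $\mathcal V(L_1)$ and $\mathcal V(L_2)$, possibly equal, and put $L_0=L_1\cap L_2$. By Lemma 1 we may assume that $\ell=\dim L_0\ge1$.

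In this subsection, $X\in\mathcal V(L_1)$ and $Y\in\mathcal V(L_2)$ have norm at most $1$, and $\varepsilon=\|F(X)-F(Y)\|$. Since $s\le m$, every positive semidefinite matrix with range in $L_i$ is the Gram matrix of an element of $\mathcal V(L_i)$.

Let $L_0\subseteq U\subseteq L_1$ and $L_0\subseteq V\subseteq L_2$ be subspaces, and let $0<\kappa\le1$. Call $(U,V)$ *$\kappa$-admissible* if

$$\|X-X\Pi_U\|+\|Y-Y\Pi_V\|\lesssim\varepsilon^\kappa\qquad\text{for all such }X,Y.$$

For such a pair, the Lipschitz property of $F$ and the boundedness of $\varepsilon$ give

$$\|F(X\Pi_U)-F(Y\Pi_V)\|\lesssim\varepsilon^\kappa.\tag{7}$$

**Lemma 3.** *Let $(U,V)\ne(L_0,L_0)$ be $\kappa$-admissible. Then there is a $(\kappa/2)$-admissible pair $(U',V')$ with $\dim U'+\dim V'<\dim U+\dim V$.*

**Proof.** Since $U\cap V=L_0$, we have $U\ne V$. By injectivity, the convex sets

$$\{\mathcal A(P):P\succeq0,\ \operatorname{ran}P=U\}\quad\text{and}\quad\{\mathcal A(Q):Q\succeq0,\ \operatorname{ran}Q=V\}$$

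are disjoint. Two disjoint nonempty convex sets in $\mathbb R^N$ can be separated by a hyperplane that does not contain both [15, Theorem 11.3]. Our sets are invariant under positive scaling. Hence there is $\omega\in\mathbb R^N$ whose inner product is nonnegative on the first set, nonpositive on the second, and not identically zero on their union.

Put $B=\sum_j\omega_j\alpha^{(j)}\alpha^{(j)*}$. The matrices $B_U=\Pi_UB\Pi_U$ and $B_V=-\Pi_VB\Pi_V$ are then positive semidefinite and not both zero. Define

$$U'=U\cap\ker B_U,\qquad V'=V\cap\ker B_V.$$

The sum of the dimensions decreases. For $z\in L_0$, the number $z^*Bz$ is both nonnegative and nonpositive, so $L_0\subseteq U'\cap V'$.

By (7),

$$\operatorname{Tr}(XB_UX^*)+\operatorname{Tr}(YB_VY^*)=\sum_j\omega_j\big(\|X\Pi_U\alpha^{(j)}\|^2-\|Y\Pi_V\alpha^{(j)}\|^2\big)\lesssim\varepsilon^\kappa.$$

For some $c>0$ we have $B_U\succeq c(\Pi_U-\Pi_{U'})$ and $B_V\succeq c(\Pi_V-\Pi_{V'})$. Therefore

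$$\|X(\Pi_U-\Pi_{U'})\|+\|Y(\Pi_V-\Pi_{V'})\|\lesssim\varepsilon^{\kappa/2},$$

and the triangle inequality shows that $(U',V')$ is $(\kappa/2)$-admissible. $\square$

**Proof of Theorem 2(1).** The pair $(L_1,L_2)$ is $1$-admissible. After at most $2(s-\ell)$ applications of Lemma 3, we find that $(L_0,L_0)$ is $\kappa$-admissible with $\kappa=4^{\ell-s}$. Put $X_0=X\Pi_{L_0}$ and $Y_0=Y\Pi_{L_0}$. Then

$$d([X],[Y])\lesssim d([X_0],[Y_0])+\varepsilon^\kappa.$$

Suppose first that $\ell=1$, and let $z$ be a unit vector spanning $L_0$. We have

$$F(X_0)-F(Y_0)=(\|Xz\|-\|Yz\|)\,(|z^*\alpha^{(j)}|)_{j=1}^N,$$

and the last vector is nonzero by injectivity. By (7),

$$d([X_0],[Y_0])=\big|\|Xz\|-\|Yz\|\big|\lesssim\varepsilon^\kappa.$$

This gives the exponent $\kappa=4^{1-s}$.

Suppose now that $\ell\ge2$. A Hermitian matrix with range in $L_0$ is a difference of two positive semidefinite matrices with range in $L_0$. Hence $\mathcal A$ is injective on the space of these Hermitian matrices. With $P=X_0^*X_0$ and $Q=Y_0^*Y_0$, inequality (7) therefore gives $\|P-Q\|\lesssim\varepsilon^\kappa$.

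Choose $J\in\mathbb F^{m\times n}$ with $J^*J=\Pi_{L_0}$. Then $[X_0]=[JP^{1/2}]$ and $[Y_0]=[JQ^{1/2}]$. The Powers–Størmer inequality $\|P^{1/2}-Q^{1/2}\|^2\le\operatorname{Tr}|P-Q|$ for positive semidefinite matrices [16] yields

$$d([X_0],[Y_0])\le\|P^{1/2}-Q^{1/2}\|\lesssim\varepsilon^{\kappa/2}.$$

Since $\kappa/2\ge4^{1-s}$, the proof is complete. $\square$

### 5.2. Sharpness

Put $r=s-1$ and number the coordinates of $\mathbb F^n$ from $0$ to $n-1$, noting that $n-1\ge2r$. We first choose measurements with an explicit kernel. We then choose a basis in which they separate all sparse matrices.

#### 5.2.1. The Parameters

Let

$$\Omega=\{(a_0,\dots,a_{n-1})^\top\in\mathbb F^n:\ a_0=1,\ \operatorname{Re}a_{k+1}=|a_k|^2\text{ for }1\le k<2r\}.$$

Choose $\alpha^{(1)},\dots,\alpha^{(N)}\in\Omega$ so that the matrices $\alpha^{(j)}\alpha^{(j)*}$ span the same real space as $\{\alpha\alpha^*:\alpha\in\Omega\}$. Define

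$$B_k=e_ke_k^*-\tfrac12(e_0e_{k+1}^*+e_{k+1}e_0^*),\qquad1\le k<2r.$$

**Lemma 4.** *The kernel of $\mathcal A$ is the real span of $B_1,\dots,B_{2r-1}$.*

**Proof.** The kernel consists of the Hermitian matrices $H$ with $\alpha^*H\alpha=0$ on $\Omega$, so it contains every $B_k$. Conversely, let $H$ be in the kernel. After subtracting a combination of the $B_k$, we may assume that $H_{kk}=0$ for $1\le k<2r$. We show that $H=0$.

Set $d_0=0$ and $d_k=2^{k-1}$ for $k\ge1$. The vectors

$$\gamma(\sigma)=\sum_{k=0}^{2r}\sigma^{d_k}e_k,\qquad\sigma\in\mathbb R,$$

lie in $\Omega$ and span the first $2r+1$ coordinates. Adding any vector $\zeta$ supported on the remaining coordinates keeps them in $\Omega$. The terms of $(\gamma(\sigma)+\zeta)^*H(\gamma(\sigma)+\zeta)$ that are linear and quadratic in $\zeta$ show that $H$ vanishes outside its leading $(2r+1)\times(2r+1)$ block.

Next,

$$0=\gamma(\sigma)^*H\gamma(\sigma)=H_{00}+H_{2r,2r}\,\sigma^{4^r}+2\sum_{0\le i<j\le2r}(\operatorname{Re}H_{ij})\,\sigma^{d_i+d_j}.$$

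By uniqueness of binary expansions, all the exponents here are distinct. Hence $\operatorname{Re}H=0$, which settles the real case.

In the complex case, $H=\mathrm iS$ with $S$ real and antisymmetric, and

$$\alpha^*H\alpha=-2(\operatorname{Re}\alpha)^\top S\operatorname{Im}\alpha.$$

Fix $1\le k\le2r$. For each real $\delta\ne0$, there is a unique $\alpha\in\Omega$ supported on the first $2r+1$ coordinates with $\operatorname{Re}a_1=\sigma$ and $\operatorname{Im}\alpha=\delta e_k$. Its real part tends to $\gamma(\sigma)$ as $\delta\to0$. Thus $\gamma(\sigma)^\top Se_k=0$ for every $\sigma$, and so $Se_k=0$. Antisymmetry now gives $S=0$. $\square$

#### 5.2.2. Injectivity on All Supports

Choose real numbers $2<\xi_1<\dots<\xi_r<4$ and put

$$\phi_i=\sum_{k=1}^r\xi_i^{k-1}e_{2k-1},\qquad\psi_i=\sum_{k=1}^r\xi_i^{k-1}e_{2k}\qquad(1\le i\le r).$$

Since Vandermonde matrices are invertible, these vectors together with $e_0$ and $e_{2r+1},\dots,e_{n-1}$ form a basis $\mathcal B$. Call $X$ *$\mathcal B$-sparse* if $X\chi\ne0$ for at most $s$ vectors $\chi\in\mathcal B$.

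**Lemma 5.** *The map $F$ is injective on the $\mathcal B$-sparse matrices.*

**Proof.** Suppose that $X$ and $Y$ are $\mathcal B$-sparse, that $F(X)=F(Y)$, and that $H=X^*X-Y^*Y\ne0$. By Lemma 4, $H=\sum_{k=1}^{2r-1}c_kB_k$ with real $c_k$. Two rules follow directly from the definition of $H$, for arbitrary vectors $\chi,\chi'$.

- **(R1)** If $X\chi=0$ and $Y\chi'=0$, then $\chi^*H\chi'=0$.
- **(R2)** If $\chi^*H\chi=0$ and one of $X\chi$, $Y\chi$ vanishes, then both vanish, and so $H\chi=0$.

We have $e_0^*He_0=0$ and $He_0=-\frac12\sum_kc_ke_{k+1}\ne0$. By (R2), both $Xe_0$ and $Ye_0$ are nonzero. Sparsity therefore gives $r$-element subsets $T,T'$ of $\{\phi_1,\dots,\phi_r,\psi_1,\dots,\psi_r\}$ such that $X$ vanishes on $T$ and $Y$ vanishes on $T'$.

Introduce the polynomials

$$u(\xi)=\sum_{k=1}^rc_{2k-1}\xi^{k-1},\qquad v(\xi)=\sum_{k=1}^{r-1}c_{2k}\xi^{k-1}.$$

Direct substitution gives

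$$\begin{aligned}\phi_i^*H\phi_j&=u(\xi_i\xi_j),&\qquad e_0^*H\psi_i&=-\tfrac12u(\xi_i),\\ \psi_i^*H\psi_j&=v(\xi_i\xi_j),& e_0^*H\phi_i&=-\tfrac12\xi_iv(\xi_i).\end{aligned}\tag{8}$$

*Step 1: neither $u$ nor $v$ is the zero polynomial.* Suppose that $v=0$. By (8) and (R2), we have $u(\xi_i)=0$ whenever $\psi_i\in T\cup T'$. If $T'=\{\psi_1,\dots,\psi_r\}$, this gives $r$ roots of $u$.

Otherwise, choose $\phi_j\in T'$. Each $\psi_i\in T$ gives the root $\xi_i<4$, and by (R1) each $\phi_i\in T$ gives the root $\xi_i\xi_j>4$. Again $u$ has $r$ distinct roots. In both cases $u=0$, contradicting $H\ne0$.

The same argument, with the roles of the $\phi_i$ and $\psi_i$ exchanged, excludes $u=0$.

*Step 2: $T$ and $T'$ are complementary.* If $\phi_i\in T\cap T'$, then $H\phi_i=0$. Hence $u(\xi_i\xi_j)=0$ for all $j$, so $u=0$. Likewise, $\psi_i\in T\cap T'$ forces $v=0$. By Step 1, the two sets are disjoint, and each has $r$ elements.

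*Step 3: one of $T,T'$ is $\{\phi_1,\dots,\phi_r\}$.* Otherwise, $T$ contains $q$ of the $\psi_i$ and $T'$ contains the other $r-q$, with $0<q<r$. By (R1), $v(\xi_i\xi_j)=0$ whenever $\psi_i\in T$ and $\psi_j\in T'$.

These products take at least $q+(r-q)-1=r-1$ distinct values: start with the smallest product and increase one factor at a time. Since $\deg v\le r-2$, this contradicts Step 1.

*Step 4: the contradiction.* By Steps 2 and 3, one of $X,Y$ vanishes on all the $\phi_i$ and the other on all the $\psi_i$. Hence each of $e_1,\dots,e_{2r}$ is annihilated by $X$ or by $Y$. Let $k$ be the largest index with $c_k\ne0$. Then

$$e_{k+1}^*He_{k+1}=0,\qquad e_0^*He_{k+1}=-c_k/2\ne0,$$

contrary to (R2). $\square$

#### 5.2.3. The Extremal Signals

**Proof of Theorem 2(2).** Put $t_k=t^{2^{k-1}}$. Define $X_t,Y_t\in\mathbb F^{m\times n}$ by their action on $\alpha=(a_0,\dots,a_{n-1})^\top$:

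$$\begin{aligned}X_t\alpha&=\big(\tfrac12a_0,\ \ t_1a_1,\ \ \tfrac12a_0+t_3a_3,\ \ \tfrac12a_0+t_5a_5,\ \dots,\ \tfrac12a_0+t_{2r-1}a_{2r-1}\big)^\top,\\ Y_t\alpha&=\big(\tfrac12a_0+t_2a_2,\ \ \tfrac12a_0+t_4a_4,\ \dots,\ \tfrac12a_0+t_{2r}a_{2r}\big)^\top.\end{aligned}$$

These vectors have $s$ and $s-1$ entries, and we pad them with zeros to length $m$. Among the vectors of $\mathcal B$, the matrix $X_t$ can be nonzero only on $e_0$ and the $\phi_i$, and $Y_t$ only on $e_0$ and the $\psi_i$. Both matrices are therefore $\mathcal B$-sparse.

Let $\alpha\in\Omega$ and $h_k=t_k^2|a_k|^2$. For $2\le k\le2r$ we have $t_k\operatorname{Re}a_k=h_{k-1}$, so

$$|\tfrac12+t_ka_k|^2=\tfrac14+h_{k-1}+h_k.$$

It follows that

$$\|X_t\alpha\|^2=\frac r4+\sum_{k=1}^{2r-1}h_k,\qquad\|Y_t\alpha\|^2=\frac r4+\sum_{k=1}^{2r}h_k.$$

Both norms are at least $1/2$, so they differ by at most $h_{2r}=t^{4^r}|a_{2r}|^2$. On the other hand, $\|X_te_1\|=t$ and $Y_te_1=0$, which gives $d([X_t],[Y_t])\ge t$. Thus (3) holds with $e=4^{s-1}$.

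Finally, let $K$ be the matrix whose columns are the vectors of $\mathcal B$. Replace each signal $X$ by $XK$ and each parameter $\alpha^{(j)}$ by $K^{-1}\alpha^{(j)}$. This preserves the measurements, changes quotient distances by bounded factors, and maps the $\mathcal B$-sparse matrices onto $\mathcal S_s$. Lemma 5 completes the proof. $\square$

## 6. Proofs of Theorem 3 and Theorem 4

We use the following known fact [3,4]:

> **(PR)** A map (4) that is injective on a complex subspace is bi-Lipschitz on that subspace.

We also use the dimension count of Dym and Gortler [17], in the following form.

**Lemma 6.** *Let $\mathcal S$ be a semi-algebraic set of real dimension $D$, and let $\varphi(z,\beta)$ be a real polynomial on $\mathcal S\times\mathbb R^p$. There are $\beta_1,\dots,\beta_{D+1}\in\mathbb R^p$ such that, for every $z\in\mathcal S$, the equations $\varphi(z,\beta_j)=0$ for all $j$ imply $\varphi(z,\cdot)\equiv0$.*

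**Proof.** The tuples $(z,\beta_1,\dots,\beta_{D+1})$ that violate the implication form a semi-algebraic set. Its fiber over any $z$ has dimension at most $(D+1)(p-1)$. Its dimension is thus at most $D+(D+1)(p-1)<(D+1)p$, so it does not project onto $(\mathbb R^p)^{D+1}$. $\square$

### 6.1. Proof of Theorem 3

**Part 1.** Consider two coordinate subspaces of dimension $s$. If their index sets are disjoint, apply Lemma 1. Otherwise both lie in a coordinate subspace of dimension at most $\nu$, and (PR) applies. There are finitely many pairs, so $F$ is bi-Lipschitz on $\mathbb C^n_s$.

**Part 2.** Choose disjoint sets $I,J\subseteq\{2,\dots,n\}$ with $|I|=\nu-1-r$ and $|J|=r$. Both cardinalities lie between $r$ and $s-1$.

Let $u_1$ be the indicator vector of $I$, and let $u_2,\dots,u_r$ be distinct standard basis vectors with indices in $I$. Define $v_1,\dots,v_r$ from $J$ in the same way. The vectors

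$$p_0=e_1,\qquad p_k=\tfrac12(u_k+v_k),\qquad q_k=\tfrac12(u_k-v_k)\qquad(1\le k\le r)$$

are linearly independent. Complete them to a basis with vectors $p_k$, $r<k<n-r$. We write $x=(P,Q)$ for $x=\sum_kP_kp_k+\sum_kQ_kq_k$.

*The measurements.* Consider four real vector spaces of functionals:

$$\begin{aligned}\Lambda_1&=\Big\{\sum_k a_kP_k:\ a_k\in\mathbb C\Big\},\\ \Lambda_2&=\Big\{\sum_k b_kQ_k:\ b_k\in\mathbb C\Big\},\\ \Lambda_3&=\Big\{\sum_k a_kP_k+\mathrm i\sum_k b_kQ_k:\ a_k,b_k\in\mathbb R\Big\},\\ \Lambda_4&=\Big\{\sum_{k=1}^rb_k(\mathrm iP_k+Q_k)+\sum_{k>r}a_kP_k:\ a_k,b_k\in\mathbb C\Big\}.\end{aligned}$$

Apply Lemma 6 to $|\lambda(x)|^2-|\lambda(y)|^2$, with $(x,y)\in(\mathbb C^n_{\nu-1})^2$ and $\lambda\in\Lambda_i$. For each $i$ we obtain $4\nu-3$ functionals in $\Lambda_i$ that distinguish every pair of $(\nu-1)$-sparse vectors distinguished by $\Lambda_i$.

Let $F$ consist of the moduli of these functionals and of

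$$\mu_k=(P_k+\mathrm iP_0)+(Q_k-\mathrm iQ_{k+1}),\qquad1\le k\le r,$$

where $Q_{r+1}=0$. Then $N=4(4\nu-3)+r<33s$.

*Injectivity.* Suppose that $x,y\in\mathbb C^n_{\nu-1}$ satisfy $F(x)=F(y)$ and $[x]\ne[y]$. Then $|\lambda(x)|=|\lambda(y)|$ for all $\lambda$ in the four spaces.

By $\Lambda_1$ and $\Lambda_2$, after changing the phase of $y$ we have

$$x=(P,Q),\qquad y=(P,cQ),\qquad|c|=1.$$

The orbits are distinct, so $P\ne0$ and $R:=(1-c)Q\ne0$. For a functional $\lambda(P,Q)=\lambda'(P)+\lambda''(Q)$,

$$|\lambda(x)|^2-|\lambda(y)|^2=2\operatorname{Re}\big(\overline{\lambda'(P)}\,\lambda''(R)\big).\tag{9}$$

Applied to $\Lambda_3$, this shows that every product $\overline{P_k}R_l$ is real. After multiplying $x$ and $y$ by a common phase, we may therefore assume that $P$ and $R$ are real.

Next apply (9) to $\Lambda_4$. Fixing $b$ with $\sum_kb_kR_k\ne0$ and varying $a$ gives $P_k=0$ for $k>r$. Taking $a=0$ and $b=e_k+\mathrm ie_l$ gives $P_kR_l=P_lR_k$ for $1\le k,l\le r$. Thus $(P_1,\dots,P_r)=\rho R$ for some real $\rho$.

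The functionals $\mu_k$ now give

$$\rho R_k^2=P_0R_{k+1}\qquad(1\le k\le r),\tag{10}$$

where $R_{r+1}=0$. Taking the largest $k$ with $R_k\ne0$ shows that $\rho=0$. Hence $P_0\ne0$, and (10) forces $R_2=\dots=R_r=0$.

We conclude that $x=P_0e_1+Q_1q_1$ with $P_0Q_1\ne0$. This vector has $1+|I|+|J|=\nu$ nonzero entries, a contradiction.

*Instability.* Put $t_k=t^{2^{k-1}}$ and

$$x_t=e_1+\sum_{k=1}^rt_ku_k,\qquad y_t=e_1+\sum_{k=1}^rt_kv_k.$$

Both vectors are $s$-sparse. In our coordinates they are $(P,Q)$ and $(P,-Q)$, where

$$P=(1,t_1,\dots,t_r,0,\dots,0),\qquad Q=(t_1,\dots,t_r).$$

The right side of (9), with $R=2Q$, vanishes on all four spaces $\Lambda_i$. It also vanishes for $\mu_1,\dots,\mu_{r-1}$, because $t_k^2=t_{k+1}$. Finally, $\mu_r(x_t)=2t_r+\mathrm i$ and $\mu_r(y_t)=\mathrm i$. Therefore

$$\|F(x_t)-F(y_t)\|=\sqrt{1+4t_r^2}-1\le2t^{2^r}.$$

On $I$, the entries of $x_t$ are at least $t$ and those of $y_t$ are zero. Hence $d([x_t],[y_t])\ge t$, and (3) holds with $e=2^r$. $\square$

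### 6.2. Proof of Theorem 4

If the subspaces pairwise intersect trivially, the conclusion follows from (PR) and Lemma 1.

Conversely, suppose that $0\ne z\in L_1\cap L_2$. No $L_i$ contains $L_1+L_2$, so there is $w\in(L_1+L_2)\setminus\mathcal M$. Each $L_i$ contains at most one vector of the form $w+cz$, since otherwise it would contain $w$. After adding a large positive multiple of $z$ to $w$, we may assume that

$$w+cz\in\mathcal M\quad\Longrightarrow\quad\operatorname{Re}c<0.\tag{11}$$

Use coordinates with respect to a basis beginning with $z,w$, and consider the functionals

$$\lambda(x)=x_1+\mathrm i\sigma x_2+\sum_{k\ge3}\zeta_kx_k,\qquad\sigma\in\mathbb R,\ \zeta_k\in\mathbb C.$$

Define $F$ by finitely many of them, chosen so that their Hermitian forms $|\lambda|^2$ span the forms of the whole family.

Suppose that $x,y\in\mathcal M$ satisfy $F(x)=F(y)$ and $[x]\ne[y]$. Comparing coefficients of $\sigma$, $\zeta$ and $\bar\zeta$ shows that, in these coordinates, $xx^*-yy^*$ is a nonzero real multiple of $e_1e_2^*+e_2e_1^*$. Consequently $x,y\in\operatorname{span}\{z,w\}$, with $|x_1|=|y_1|$ and $|x_2|=|y_2|\ne0$.

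The numbers $c=x_1/x_2$ and $c'=y_1/y_2$ then have equal moduli and a nonzero real difference. Their real parts are therefore opposite. But $w+cz$ and $w+c'z$ both lie in $\mathcal M$, contradicting (11). Thus $F$ is injective on $\mathcal M$.

Now write $w=w_1-w_2$ with $w_i\in L_i$, and put $x_t=z+tw_1$ and $y_t=z+tw_2$. Every chosen functional satisfies $\lambda(z)=1$ and $\operatorname{Re}\lambda(w_1)=\operatorname{Re}\lambda(w_2)$. Hence $\|F(x_t)-F(y_t)\|\lesssim t^2$.

By (11) we have $w\notin L_2$, so $w_1\notin L_2$ and

$$d([x_t],[y_t])\ge\operatorname{dist}(x_t,L_2)=t\operatorname{dist}(w_1,L_2)\gtrsim t.$$

Therefore $F$ is not bi-Lipschitz on $\mathcal M$. $\square$

## 7. Conclusions and Discussion

For finite groups, orbit separation on an $s$-model gives the Hölder exponent $1$. For an infinite compact group that admits injective liftings on every $\mathbb F^{m\times s}$, the exponent guaranteed by orbit separation decays exponentially in $s$. For $O(m)$ and $U(m)$ with $2\le s\le m$, it is exactly $4^{1-s}$. Our examples use specially chosen parameters. They limit what can be deduced from injectivity alone, and say nothing against the stability of random parameters.

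Three questions remain.

- We have not determined the base of the exponential when $m<s$. This includes complex phase retrieval, where the convex separation argument of Section 5.1 is unavailable.
- We have not optimized the constant $33$ in Theorem 3. It would be interesting to know how small the exponent can be when $N$ is close to the number $4s-2$ of generic measurements that suffice for uniqueness [18].
- All our examples use at least two subspaces. We do not know whether, for some fixed compact group, liftings that are injective on all of $\mathbb F^{m\times n}$ can have exponents tending to zero as $n$ grows.
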